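\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{framed}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Constant Approximation for Influential Agent Selection in All Directed Graphs When Agents Can Only Hide Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Influential Agent Selection in All Directed Graphs}
\institute{}
\maketitle

\begin{abstract}
An organiser wants to select the agent with the largest progeny, i.e., with the most direct and indirect followers, in a network that is known only from the agents' reports. Agents want to be selected. They may hide their out-edges, but cannot add new ones. Incentive compatible mechanisms with a constant approximation ratio are known for this problem when the network is acyclic. We show that acyclicity is not needed. We construct a randomized mechanism, the Relay Mechanism, which is incentive compatible on the family of all directed graphs and obtains an absolute constant fraction of the optimal progeny in expectation. The constant is very small, and we do not claim that the mechanism runs in polynomial time.
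\end{abstract}

\section{Introduction}
A platform that rewards its most influential user gives every user a reason to stop following her rivals. If the reward goes to the agent with the largest progeny, an agent can hide a few edges, deprive her rivals of her own followers, and take their place. A selection mechanism is incentive compatible if such a manipulation never increases the manipulator's chance of being selected. The basic question is how much progeny an incentive compatible mechanism can guarantee.

Babichenko et al.~\cite{BDT18} initiated this study, and later obtained the ratio $1/\ln 16$ in forests~\cite{BDT20}. Their agents may both add and hide edges. Zhang et al.~\cite{ZZZ21} argued that agents often cannot follow people they do not know, and asked whether more is possible when hiding is the only manipulation. In that model they obtained the ratio $1/2$ in directed acyclic graphs (DAGs) with the Geometric Mechanism, and gave an upper bound of $1/(1+\ln 2)$ under a fairness condition. Zhao et al.~\cite{ZZZ23} then reached $1/(1+\ln 2)$ in DAGs.

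All these guarantees exclude cycles, and so they exclude any network in which two users follow each other. The mechanisms of~\cite{ZZZ21,ZZZ23} rest on the fact that, in a DAG, the agents who can make themselves the most influential lie on one path, and each can only hurt those further along it. With cycles, there can be arbitrarily many agents each of whom can nearly halve the progeny of all the others. Babichenko et al.~\cite{BDT18} gave a mechanism for general networks, for a random-walk measure of influence, but proved no constant ratio for it. To our knowledge, no constant ratio was known for progeny in general directed graphs.

\subsection{Our Contributions}
We prove that, when agents can only hide edges, there is a randomized incentive compatible mechanism with a constant approximation ratio on all directed graphs (Theorem~\ref{thm:main}). The ratio does not depend on the number of agents, the degrees or the cycle structure. As in~\cite{ZZZ21}, the mechanism may select nobody; this can be avoided at the cost of a factor of two. The result settles the order of magnitude of the optimal ratio. It does not give a practical rule, and for networks known to be acyclic the earlier constants are far better.

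The mechanism combines two ideas. If enough agents keep a large progeny when the out-edges of a random sample of strong agents are ignored, we select one of them directly. Otherwise, the followers of a leading agent reach her through long chains of strong agents, and we relay the prize to a member of such a chain. A chain member qualifies only while she passes her followers on. We show that very few members of a chain can hurt a given rival and still qualify (Lemma~\ref{lem:cutters}). Rewarding an agent for keeping her edges is possible precisely because edges cannot be invented.

\subsection{Other Related Work}
\subsubsection{Without incentive constraints.} Influence maximization in a known network was formulated by Kempe et al.~\cite{KKT03}. The agents that lie on every path between two given agents are known as dominators~\cite{LT79}, and we use their elementary properties.

\subsubsection{With incentive constraints.} Mohite and Narahari~\cite{MN11} elicit influence probabilities using payments. Without payments, most work measures influence by in-degree~\cite{AFPT11,FK15,HM13}. Our direct rule borrows from Alon et al.~\cite{AFPT11} the idea of ignoring the reports of a random set of potential winners. We turn nomination rules into a mechanism by bounding the expected number of agents who could win and scaling down by that bound. This step follows the work of Eden et al.~\cite{EGZ22,EFGMM23} on auctions with private interdependent values. It can also be seen as a randomized version of the influential set of~\cite{BDT20,ZZZ21}.

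\section{The Model}
A network is an arbitrary directed graph $G=(N,E)$ with $N=\{1,\dots,n\}$, where $(i,j)\in E$ means that $i$ follows $j$. Paths are directed and simple, and every agent reaches herself. Let $P_i(G)$ be the set of agents who reach $i$. The \emph{progeny} of $i$ is $p_i(G)=|P_i(G)|$, and $p^*(G)=\max_i p_i(G)$. A \emph{deviation} of agent $w$ from $G$ is a graph $G_w$ obtained by deleting a subset, possibly empty, of her out-edges.

\begin{definition}
A selection mechanism assigns to each directed graph $G$ probabilities $x_i(G)\ge 0$ with $\sum_i x_i(G)\le 1$. It is \textbf{incentive compatible (IC)} if $x_w(G)\ge x_w(G_w)$ for all $G$, all $w$ and all deviations $G_w$. It has \textbf{approximation ratio} $r$ if $\sum_i x_i(G)p_i(G)\ge r\,p^*(G)$ for all $G$.
\end{definition}

These are the definitions of~\cite{ZZZ21} without the restriction to DAGs. The next example shows what cycles change.

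\begin{example}
Join agents $w_1,\dots,w_k$ in a path with edges in both directions, and give each of $w_1$ and $w_k$ another $\ell\gg k$ followers. If an inner agent $w_j$ hides her out-edges, she keeps progeny $2\ell+k$, while everyone else has at most $\ell+k$. By IC, in one of these $k-2$ deviations $w_j$ is selected with probability at most $1/(k-2)$. So a mechanism must sometimes pass over an agent with almost twice the progeny of any other.
\end{example}

For $S\subseteq N$, let $G\setminus S$ be $G$ with all \emph{out-edges} of the agents in $S$ deleted; we write $G\setminus w$ if $S=\{w\}$. A path \emph{avoids} $S$ if none of its \emph{internal} vertices lies in $S$. Given a deviation $G_w$, we say that $w$ \emph{cuts $y$ avoiding $S$} if $w$ reaches $y$ avoiding $S$ in $G$ but not in $G_w$. When $S=\emptyset$ we just say that $w$ \emph{cuts} $y$.

\begin{observation}\label{ob:basic}
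Let $G_w$ be a deviation from $G$.
\begin{enumerate}
\item[(a)] If $w$ does not cut $y$ avoiding $S$, then the same agents reach $y$ avoiding $S$ in $G$ and in $G_w$. In particular, $P_y(G_w)=P_y(G)$ unless $w$ cuts $y$.
\item[(b)] $p_y(G_w\setminus S)\ge p_y(G\setminus S)-p_w(G)$ for all $y$ and $S$, and $p^*(G_w)\ge p^*(G)/2$.
\item[(c)] $p_w(G\setminus y)+p_y(G\setminus w)\ge p_w(G)$ for all $y\ne w$.
\end{enumerate}
\end{observation}
\begin{proof}
(a) If a path to $y$ avoiding $S$ uses an out-edge of $w$, replace its part from $w$ onwards by such a path in $G_w$. (b) An agent who loses her paths to $y$ lies in $P_w(G)$. Hence $p^*(G_w)\ge\max\{p_w(G),p^*(G)-p_w(G)\}$. (c) Follow a path from an agent of $P_w(G)$ to $w$ until it first meets $w$ or $y$. \qed
\end{proof}

\begin{observation}\label{ob:order}
Suppose $a$ reaches $z$ avoiding $S$. The agents lying on all such paths occur in the same order on each. If $x$ precedes $y$ in this order, then $y$ lies on every $x$--$z$ path avoiding $S$, and $x$ lies on every $a$--$y$ path avoiding $S$.
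\end{observation}
\begin{proof}
Let $x$ precede $y$ on one path $Q$. An $x$--$z$ path missing $y$ could be joined to the beginning of $Q$ to give an $a$--$z$ path missing $y$. The claim on $a$--$y$ paths is symmetric, and the claim on the order follows. \qed
\end{proof}

\section{Relay Mechanism}
The mechanism is built from five nomination rules: two direct rules and three relay rules. We first define them and state the theorems. The proofs are in Sections~\ref{sec:routes}--\ref{sec:exist}.

\subsection{The Nomination Rules}
Fix a unit $U$, which is a power of two. The \emph{mass} of a set of agents is its size divided by $U$, and $\mu_j(G)=p_j(G)/U$. A graph is \emph{normalized} if $1\le\max_j\mu_j(G)<2$. The rules nominate agents only in normalized graphs. Agent $j$ is \emph{$h$-high} in $G$ if $\mu_j(G)\ge h$, and $A_h(G)$ is the set of such agents. Anyone reached by an $h$-high agent is $h$-high. We use the constants
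\[
h_0=2^{-12},\quad h_1=2^{-11},\quad h_2=2^{-6},\quad h_3=2^{-5},\quad \varphi=2^{-8},\quad \eps=10^{-5},
\]
and a sufficiently small absolute constant $t_0>0$. Constants in $O(\cdot)$ are absolute and independent of $t_0$. The term $o(1)$ tends to $0$ as $t_0\to0$, uniformly over all graphs and units.

All rules use a random \emph{seed}, which is independent of the reports and has the following independent parts.
\begin{itemize}
\item Each agent $x$ has an \emph{arrival time} $t_x$, a \emph{label} $r_x$ and a number $\xi_x$, all uniform in $(0,1)$. We put $T_t=\{x:t_x<t\}$ and $\eta_x=\frac12\xi_x^{\eps^2/4}$.
\item Each pair $(s,x)$, for an integer $s\ge1$, is \emph{marked} with probability $(s+1)^{-2}$.
\item The \emph{source list} is an infinite sequence of independent uniformly random agents.
\item An exponent $\alpha$ is $\infty$, is $0$, or is uniform in $(0,1)$, each with probability $1/3$.
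\end{itemize}
We ignore events of probability zero. Whenever a time $t$ is under discussion, we write $L=1/t$.

\begin{definition}
For $q\in(0,1]$ let $\bar\mu_j(h,q)=\E\big[\mu_j\big(G\setminus(T_q\cap A_h(G))\big)\big]$. Agent $j$ is \textbf{$(h,q)$-robust} if $\bar\mu_j(h,q)\ge4h$, and \textbf{$(h,q)$-fragile} if $\bar\mu_j(h,q)<\mu_j(G)-\varphi$. Let $R_h(q)$ be the number of $(h,q)$-robust agents. The graph is \textbf{sparse} if, for both $h\in\{h_1,h_3\}$, we have $R_h(t_0^2)=0$ and $R_h(q)\le q^{-1-\eps}$ for all $q\in(0,1]$.
\end{definition}
These properties depend on the graph and not on the seed. Note that $\bar\mu_j(h,q)$ is non-increasing in $q$ and non-decreasing in $h$.

\subsubsection{Direct rules.} There is one for each $h\in\{h_1,h_3\}$. Let
\[
S_{s,j}(G)=\{u\in T_{2^{-s}}:\mu_u(G\setminus j)\ge h\}.
\]
The pair $(s,j)$ is \emph{certified} if $j\in T_{2^{-s}}$ and $\mu_j(G\setminus S_{s,j}(G))\ge2h$. The rule nominates the agent in the lexicographically first pair that is marked and certified, if there is one.

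\subsubsection{Routes.} A relay rule has two parameters, a threshold $h$ and an exponent $\lambda$. A \emph{route} is a pair $(v,z)$ such that $v$ reaches $z$. As time passes, the route maintains a \emph{checkpoint} $a_t$, which is initially $v$. Its \emph{chain} at time $t$ consists of the agents outside $T_t\cup\{z\}$ that lie on every $a_t$--$z$ path avoiding $T_t$. If an arriving agent is on the chain, her arrival is a \emph{hit} and she becomes the checkpoint. Other arrivals leave the checkpoint unchanged. Thus $a_t$ always reaches $z$ avoiding $T_t$. The route \emph{fires} at its first hit by an $h$-high agent.

List the chain at time $t$ as $c_1,c_2,\dots$, starting from the end nearest to $z$, and call $p$ the \emph{position} of $c_p$. Each member reaches all members of smaller position avoiding $T_t\cup\{z\}$. For $t'\le t$, an interval $[p,p']$ of positions is \emph{$t'$-connected} if $c_p$ reaches $c_{p'}$ avoiding $T_{t'}\cup\{z\}$. This property is inherited by subintervals and by smaller $t'$.

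\begin{definition}
Position $p$ is a \textbf{seam} at time $t$ if there are $t'\le t$ and an integer $g\ge1$ such that, with $\Lambda=\lceil L^\lambda\rceil$, the intervals $[p-\Lambda g,p]$ and $[p+g,p+g+\Lambda g]$ exist and are $t'$-connected, but $[p,p+g]$ is not. The member $c_p$ is \textbf{eligible} if $L^{1-\lambda}\le p\le L$ and $p$ is not a seam.
\end{definition}
A seam is what an agent leaves behind when she hides a backward edge in a long chain that was connected in both directions.

\subsubsection{Relay rules.} Agent $i$ is the \emph{leader} of $G$ if $\mu_i(G)-2\eta_i\ge\mu_j(G)-\eta_j$ for all $j\ne i$. There is at most one leader, and in a normalized graph she has $\mu_i\ge1/2$. The relay rules nominate only in sparse normalized graphs with a leader $i$.

For $u\ne i$ let $D(u)=P_i(G)\setminus P_i(G\setminus u)$, the set of agents in $P_i(G)$ all of whose paths to $i$ contain $u$. We call $u$ \emph{$t$-significant} if $D(u)$ has mass at least $t^{\eps^2}$. A \emph{separator} of $u$ is a set of one or two agents, different from $u$ and $i$ and reachable from $u$, that meets every $u$--$i$ path.

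The \emph{sources} at time $t$ are the first $\lceil L^{\lambda/2}\rceil$ terms of the source list that lie in $P_i(G)$. In Rules A and B the only \emph{target} is $i$. In Rule C the targets at time $t$ are $i$ and all $h_1$-high $t$-significant agents $u$ with $r_u\le t^\alpha$, where $t^\infty=0$. A route is \emph{active} at time $t$ if it leads from a source to a target. Among the routes that are active when they fire, the one that fires first is the \emph{trigger}; ties are broken by a fixed order on pairs. Its firing time is denoted by $\tau$, with $\tau=\infty$ if there is no trigger.

An agent $w$ with arrival time $t\le t_0$ is \emph{proposed} if $\tau\le t\le2\tau$ and she is an $h$-high eligible member of the trigger's chain at time $t$. A proposed agent is nominated if $\eta_i\ge2t^{\eps^2}$ and the rule's \emph{side condition} holds.
\begin{description}
\item[Rule A] ($h=h_0$, $\lambda=4\eps$). The agent $w$ is not $h_2$-high, and the leader is not $(h_2,t^{1-8\eps})$-fragile.
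\item[Rule B] ($h=h_2$, $\lambda=6\eps$). At most $L^{1-11\eps}$ of the $t$-significant agents are $(h_1,t^{3/2})$-fragile.
\item[Rule C] ($h=h_1$, $\lambda=1/20$). At most $L^{0.9}$ of the $t$-significant agents are $h_0$-high. Moreover, if the trigger's target $z$ is not $i$, then $z$ has at most $L^{0.9}$ disjoint separators that each contain an agent with label at most $t^\alpha$.
\end{description}
Each side condition limits, in a different way, the number of leaders that deviating agents can produce.

\subsection{The Mechanism and Its Guarantee}
Given the unit and the seed, $w$ is a \emph{candidate} in $G$ if some rule nominates her in some deviation $G_w$. Let $C$ be the constant of Theorem~\ref{thm:few} below.

\begin{framed}
\noindent\textbf{Relay Mechanism}

\noindent\rule{\textwidth}{0.5pt}
\begin{enumerate}
\item Given the reported graph $G$, for each agent $w$ and each unit $U$, let $\pi_{w,U}$ be the probability over the seed that $w$ is a candidate in $G$.
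\item Select agent $w$ with probability $x_w(G)=\frac{1}{2C}\sum_U\pi_{w,U}$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:few}
There is an absolute constant $C$ such that, for every directed graph and every unit, the expected number of candidates is at most $C$.
\end{theorem}

\begin{theorem}\label{thm:exist}
There is an absolute constant $c>0$ such that, in every normalized graph, some agent is nominated with probability at least $c$.
\end{theorem}

\begin{theorem}\label{thm:main}
In the family of all directed graphs, with agents who can only hide out-edges, the Relay Mechanism is an IC selection mechanism whose approximation ratio is a positive absolute constant. Every agent it selects with positive probability has progeny at least $2^{-14}p^*(G)$.
\end{theorem}
\begin{proof}
By Observation~\ref{ob:basic}(b), a deviation from $G$ can be normalized only if $p^*(G)/4<U\le p^*(G)$. At most two units satisfy this, so Theorem~\ref{thm:few} gives $\sum_wx_w(G)\le1$.

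A deviation of $w$ from $G_w$ is also a deviation of $w$ from $G$. So, for every seed and unit, if $w$ is a candidate in $G_w$ then she is one in $G$. This proves IC.

Every nominated agent is $h_0$-high, and her own deviation does not change her progeny. Hence every candidate has progeny at least $h_0U\ge2^{-14}p^*(G)$. Finally, $G$ is normalized for one unit, so $\sum_wx_w(G)\ge c/(2C)$ by Theorem~\ref{thm:exist}. The ratio is at least $2^{-15}c/C$. \qed
\end{proof}

\subsection{Properties of Routes}\label{sec:routes}

\begin{lemma}\label{lem:route}
Let $(v,z)$ be a route in $G$ and let $G_w$ be a deviation.
\begin{enumerate}
\item[(a)] If the route does not fire before time $q$, then $v$ reaches $z$ in $G\setminus(T_q\cap A_h(G))$.
\item[(b)] Suppose that, in $G_w$, the pair is a route and $w$ is on its chain at time $t$. Then the hits before $t$ are the same in $G$ and $G_w$. The chain in $G$ contains $w$ and is contained in the chain in $G_w$, and the two chains coincide at positions beyond $w$.
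\item[(c)] Suppose the route fires in $G$ at time $\sigma$ at agent $y$. If $w$ is $h$-high, does not cut $y$, and does not cut $z$ avoiding $T_\sigma$, then $(v,z)$ is a route in $G_w$ and fires there at time $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If there has been no hit, then $v=z$ or $v\notin T_q$, and $v$ reaches $z$ avoiding $T_q$. Otherwise $a_q$ is not $h$-high, and neither is anyone on a path from $v$ to $a_q$. Continue this path from $a_q$ to $z$ avoiding $T_q$.

(b) An arriving agent $x$, other than $z$ and the checkpoint, makes a hit exactly when the checkpoint does not reach $z$ avoiding $T_{t_x}\cup\{x\}$. In $G_w$, agent $w$ reaches $z$ avoiding $T_t$. By Observation~\ref{ob:basic}(a), all these tests before time $t$ have the same outcome in both graphs. The paths of $G_w$ are paths of $G$, and those missing $w$ are the same in both graphs. This gives the two containments. By Observation~\ref{ob:order}, the members beyond $w$ are determined by the $a_t$--$w$ paths avoiding $T_t$, and these do not use $w$'s out-edges.

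(c) Let $a_{t'}$ denote the checkpoints in $G$, and let $a$ be the checkpoint just before $\sigma$. By Observation~\ref{ob:basic}(a), $a$ reaches $z$ avoiding $T_\sigma$ in $G_w$. Let $t'\le\sigma$ and $a_{t'}\ne a$. Then $a\notin T_{t'}$, $a$ is not $h$-high, and $a_{t'}$ reaches $a$ avoiding $T_{t'}$ through the intermediate checkpoints. Such a path contains no $h$-high agent, so it exists in $G_w$. Hence $a_{t'}$ reaches $z$ avoiding $T_{t'}$ in $G_w$ for every $t'\le\sigma$. By induction on the arrivals, no new hit occurs in $G_w$ before $\sigma$, while hits remain hits in a subgraph. The earlier hits are still not $h$-high, and $y$ still is. \qed
\end{proof}

In the next two lemmas $t\le t_0$.

\begin{lemma}\label{lem:seams}
At time $t$, a chain has $O(L^{1-\lambda}\log L)$ members of position at most $L$ that are not eligible.
\end{lemma}
\begin{proof}
It suffices to count seams $p\le L$. Fix a witness $(t',g)$ for each, and group the seams by the power of two $b$ with $b\le g<2b$. Since $\Lambda g<p$, we have $b\le L/\Lambda$.

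Suppose two seams $p_1<p_2$ of one group, with witnesses $(t_1',g_1)$ and $(t_2',g_2)$, satisfy $2b\le p_2-p_1\le(\Lambda-2)b$. Then $[p_2,p_2+g_2]\subseteq[p_1+g_1,p_1+g_1+\Lambda g_1]$. This interval is $t_1'$-connected but not $t_2'$-connected, so $t_1'<t_2'$. Likewise $[p_1,p_1+g_1]\subseteq[p_2-\Lambda g_2,p_2]$ gives $t_2'<t_1'$, a contradiction. So any $(\Lambda-2)b$ consecutive positions contain at most $2b$ seams of the group. Each of the $O(\log L)$ groups therefore has $O(L/\Lambda)$ seams. \qed
\end{proof}

\begin{lemma}\label{lem:cutters}
Fix $G$, a route $(v,z)$, an agent $j$, times $0\le t'\le t$, and a set $S\in\{T_{t'},T_{t'}\cup\{z\}\}$. Only $O(L^\lambda\log L)$ agents $w$ have a deviation $G_w$ in which $w$ is an eligible member of this route's chain at time $t$ and cuts $j$ avoiding $S$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:route}(b), these agents $w_1,\dots,w_k$ lie on the chain in $G$, at positions $p_1<\dots<p_k\le L$. Let $r<s$. In $G_{w_s}$, agent $w_s$ reaches $w_r$ avoiding $S$, but does not reach $j$ avoiding $S$. So every $w_r$--$j$ path avoiding $S$ in $G$ contains $w_s$.

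Fix a $w_1$--$j$ path $Q$ avoiding $S$ in $G$. It visits $w_1,\dots,w_k$ in this order. The agent $z$ is not internal to $Q$. Otherwise, in $G_{w_1}$, agent $w_1$ could go to $z$ avoiding $T_t$ and then follow $Q$ to $j$.

Let $r<k$ and $g=p_{r+1}-p_r$, and consider the chain in $G_{w_r}$. The segments of $Q$ show that the interval from $w_1$ to $w_r$ and the interval from $w_{r+1}$ to $w_k$ are $t'$-connected. By Lemma~\ref{lem:route}(b), their lengths are at least $p_r-p_1$ and $p_k-p_{r+1}$. The interval from $w_r$ to $w_{r+1}$ has length $g$. It is not $t'$-connected, since otherwise $w_r$ would reach $j$ avoiding $S$. As $w_r$ is not at a seam,
\[
p_{r+1}-p_r>\min\{p_r-p_1,\;p_k-p_{r+1}\}/\Lambda .
\]
So when $r$ increases by one, either $p_r-p_1$ grows or $p_k-p_r$ shrinks by a factor of at least $1+1/\Lambda$. Both are strictly monotone sequences of integers in $[0,L]$. Hence $k=O(\Lambda\log L)$. \qed
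\end{proof}

We shall also use a standard formula. Suppose $K_t\subseteq N\setminus T_t$ is determined by the arrivals before $t$ and the parts of the seed other than the arrival times. An agent outside $T_t$ arrives at rate $1/(1-t)$, so
\begin{equation}\label{eq:rate}
\E\,\big|\{w:t_w\le t_0,\ w\in K_{t_w}\}\big|=\int_0^{t_0}\frac{\E|K_t|}{1-t}\,dt\le2\int_0^{t_0}\E|K_t|\,dt .
\end{equation}

\subsection{There Are Few Candidates}

\begin{lemma}\label{lem:direct}
Each direct rule has at most $4$ candidates in expectation.
\end{lemma}
\begin{proof}
Fix the arrival times. Suppose $(s,w)$ is the first marked certified pair in $G_w$. Its certification does not depend on $w$'s out-edges, so it is certified in $G$. Consider an earlier pair $(s',j)$ certified in $G$. Call it \emph{unsafe} if $j=w$ or $\mu_w(G\setminus j)<h$.

If the pair is not unsafe, then $w\in S_{s',j}(G_w)\subseteq S_{s',j}(G)$. Thus $G\setminus S_{s',j}(G)$ is a subgraph of $G_w\setminus S_{s',j}(G_w)$. The pair is then certified in $G_w$, and so it is unmarked.

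For each $s'$ there are at most two unsafe pairs. Indeed, suppose $(s',j)$ and $(s',j')$ are unsafe, with $j,j',w$ distinct. Since $\mu_w(G)\ge2h$, both $j$ and $j'$ reach $w$. One of them, say $j'$, does so by a path missing the other. Then $\mu_{j'}(G\setminus j)\le\mu_w(G\setminus j)<h$. As $\mu_{j'}(G)\ge2h$, Observation~\ref{ob:basic}(c) gives $\mu_j(G\setminus j')>h$. So $j\in S_{s',j'}(G)$, and $(s',j')$ is not certified, a contradiction.

The set of unsafe pairs does not depend on the marks or on the deviation. Independently of the other marks, they are all unmarked with probability at least $\prod_{s'\ge1}(1-(s'+1)^{-2})^2=1/4$. Hence the probability that $(s,w)$ is first in some deviation of $w$ is at most four times the probability that it is first in $G$. Summing over $(s,w)$ proves the lemma. \qed
\end{proof}

Now fix $G$ and a relay rule. Let $i^*$ maximize $\mu_j(G)-\eta_j$. Apply the definitions of the rule to $G$ with $i^*$ in the role of the leader, whether or not $G$ is sparse or normalized. Let $(v^*,z^*)$ be the resulting trigger, firing at time $\tau^*$ at agent $w^*$, if it exists. An agent $w$ with $t_w\le t_0$ is \emph{ordinary} if $w=w^*$, or if $\tau^*<t_w\le2\tau^*$ and she arrives at a position at most $1/t_w$ of this trigger's chain. By~\eqref{eq:rate}, the expected number of ordinary agents is at most $1+2\ln2$.

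For $t\le t_0$, let $K=K_t$ be the set of agents outside $T_t$ who, if they arrived at time $t$, would be candidates of the rule without being ordinary. This does not depend on later arrivals, so~\eqref{eq:rate} applies. For each $w\in K$ fix a deviation $G_w$ in which she would be nominated, and let $i_w$ be its leader. We call its trigger \emph{the route of $w$}. In $G_w$, agent $w$ reaches the target of her route, and the target reaches $i_w$. Hence
\begin{equation}\label{eq:same}
P_{i_w}(G_w)=P_{i_w}(G).
\end{equation}

\begin{lemma}\label{lem:perroute}
If $w\in K$ and $i_w\ne i^*$, then $w$ cuts $i^*$. Only $O(L^\lambda\log L)$ agents of $K$ share the same leader and the same route.
\end{lemma}
\begin{proof}
If $i_w\ne i^*$, then~\eqref{eq:same} gives
\[
\mu_{i^*}(G_w)-\eta_{i^*}\le\mu_{i_w}(G)-2\eta_{i_w}<\mu_{i^*}(G)-\eta_{i^*}.
\]
So $w$ cuts $i^*$, and Lemma~\ref{lem:cutters} applies. Now let $i_w=i^*$, and let the route $(v,z)$ of $w$ fire in $G_w$ at time $\tau$. We claim that one of the following holds:
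\begin{enumerate}
\item[(i)] $z\ne i^*$ and $w$ cuts $i^*$ avoiding $\{z\}$;
\item[(ii)] $(v,z)$ fired in $G$ before $t$, and $w$ cuts the agent at which it fired;
\item[(iii)] $\tau^*<t$, and $w$ cuts $w^*$ or cuts $z^*$ avoiding $T_{\tau^*}$.
\end{enumerate}
The lemma then follows from four applications of Lemma~\ref{lem:cutters}.

Suppose all three fail. By~\eqref{eq:same}, the sources are the same in $G$ and $G_w$. Since (i) fails, either $z=i^*$ or $D(z)$ is the same in both graphs. So the route is active in $G$ at time $\tau$. Since (ii) fails, Lemma~\ref{lem:route}(b) shows that it also fires in $G$ at time $\tau$. Thus $\tau^*\le\tau\le t$. If $\tau^*=t$, then $w=w^*$ is ordinary.

Otherwise, since (iii) fails, Lemma~\ref{lem:route}(c) shows that $(v^*,z^*)$ fires in $G_w$ at time $\tau^*$. It is active at that time. Indeed, if $z^*\ne i^*$, then $z^*$ is still reached by the $h$-high agent $w^*$, and $D(z^*)$ can only have grown, by~\eqref{eq:same}. So $\tau=\tau^*$, and both routes are active and fire at this time in both graphs. The tie-breaking makes them equal. By Lemma~\ref{lem:route}(b), $w$ is again ordinary, contradicting $w\in K$. \qed
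\end{proof}

\begin{lemma}\label{lem:targets}
In Rule C, the routes of the agents of $K$ with a given leader $i$ have $O(L^{0.9+\eps^2})$ distinct targets.
\end{lemma}
\begin{proof}
For each such target $z\ne i$ choose one agent $w$ whose route ends at $z$. The chosen agents are distinct. The set $D(z)$, computed in $G_w$, has mass at least $t^{\eps^2}$ and lies in $P_i(G)$, which has mass less than $2$. So some agent $y$ belongs to $D(z)$ for at least a fraction $t^{\eps^2}/2$ of the pairs $(w,z)$. For each of these pairs, $\{w,z\}$ meets every $y$--$i$ path of $G$. We show that there are $O(L^{0.9})$ of them. Let $Z$ be the set of agents lying on all $y$--$i$ paths of $G$.

First take the pairs that meet $Z$. Represent each by $z$ if $z\in Z$, and by $w$ otherwise. Each agent represents at most two pairs. Choose a pair $(w,z)$ whose representative comes first along $Z$, and let $u\ne i$ be a later representative. In $G_w$, both $z$ and $u$ lie on all $y$--$i$ paths, and $z$ precedes $u$. This is clear if $z\in Z$. If $z\notin Z$, then $w\in Z$ precedes $u$, so no $u$--$i$ path of $G$ contains $w$. Were $u$ before $z$, all these paths would contain $z$, giving $z\in Z$. By Observation~\ref{ob:order}, $D(z)\subseteq D(u)$ in $G_w$. So $u$ is $t$-significant and $h_0$-high in $G_w$, and the side condition allows at most $L^{0.9}$ such agents.

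Next take the pairs disjoint from $Z$. Menger's theorem, applied between consecutive members of $Z$, gives two $y$--$i$ paths $Q_1,Q_2$ in $G$ that share only $Z$. Each pair has one member on each path. By symmetry, it suffices to count the pairs with $z\in Q_1$ and $w\in Q_2$. These pairs are disjoint. Choose the one whose $z$ comes first along $Q_1$, and note that $Q_1$ exists in $G_w$. Any other such pair $(w',z')$ misses the part of $Q_1$ up to $z$, so it meets every $z$--$i$ path. Its members reachable from $z$ in $G_w$ form a separator of $z$. This separator contains $z'$, whose label is at most $t^\alpha$. The side condition allows at most $L^{0.9}$ of them. \qed
\end{proof}

\begin{lemma}\label{lem:leaders}
Let $K'\subseteq K$ be nonempty and contain at most $b$ agents with any one leader. Then there are $w\in K'$ and $Y\subseteq K'\setminus\{w\}$ such that
\begin{enumerate}
\item[(a)] $|Y|\ge t^{\eps^2}|K'|/6-b/2$;
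\item[(b)] the members of $Y$ are $t$-significant and $(h/2)$-high in $G_w$;
\item[(c)] any two agents of $Y\cup\{w\}$ with different leaders cut each other's leaders.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=t^{\eps^2}$. The numbers $\mu_{i_w}(G)-\eta_{i_w}$ lie in $[0,2)$. So there are $k\ge\delta|K'|/3$ agents of $K'$ whose numbers lie in one interval of length $\delta$. Let $w,w'$ be two of them with leaders $i\ne i'$. Since $\eta_{i'}\ge2\delta$,
\[
\mu_i(G_{w'})-\eta_i\le\mu_{i'}(G)-\eta_{i'}-2\delta\le\mu_i(G)-\eta_i-\delta .
\]
So $w'$ cuts $i$. Also $\mu_i(G_w\setminus w')\le\mu_i(G_{w'})\le\mu_i(G_w)-\delta$, so $w'$ is $t$-significant in $G_w$. The same holds with the roles exchanged. By Observation~\ref{ob:basic}(c), one of the two agents is $(h/2)$-high in the other's deviation. There are at least $k(k-b)/2$ such unordered pairs, so some $w$ has at least $(k-b)/2$ partners that are $(h/2)$-high in $G_w$. \qed
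\end{proof}

\begin{proof}[of Theorem~\ref{thm:few}]
We show that $|K|=O(L^{1-\eps}\log L)$ for each relay rule. This is integrable in $t$, so Lemma~\ref{lem:direct}, the bound on ordinary agents and~\eqref{eq:rate} give the theorem. By~\eqref{eq:same}, agents with the same leader have the same sources. By Lemma~\ref{lem:perroute}, each leader and target therefore account for $O(L^{3\lambda/2}\log L)$ agents of $K$.

\smallskip\noindent\textbf{Rule A.} Let $q=t^{1-8\eps}$ and $w,w'\in K$. Neither agent is $h_2$-high, and $h_3=2h_2$. So Observation~\ref{ob:basic}(b) gives $A_{h_3}(G_w)\subseteq A_{h_3}(G)\subseteq A_{h_2}(G_{w'})$. For every set $T$ it also gives
\[
\mu_{i_{w'}}\big(G_w\setminus(T\cap A_{h_3}(G_w))\big)\ge\mu_{i_{w'}}\big(G_{w'}\setminus(T\cap A_{h_2}(G_{w'}))\big)-h_2 .
\]
Let $T$ be an independent copy of $T_q$. By the side condition in $G_{w'}$, the right side has expectation at least $1/2-\varphi-h_2\ge4h_3$. Thus all the leaders are $(h_3,q)$-robust in the single sparse graph $G_w$. There are at most $q^{-1-\eps}\le L^{1-7\eps}$ of them, and $|K|=O(L^{1-7\eps}L^{6\eps}\log L)$.

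\smallskip\noindent\textbf{Rule B.} Let $K'$ contain one agent of $K$ for each leader other than $i^*$. If $K'$ is nonempty, take $w$ and $Y$ from Lemma~\ref{lem:leaders} with $b=1$. For each $u\in Y\cup\{w\}$ fix a $u$--$i_u$ path $Q_u$ avoiding $T_t$ in $G_u$. Since $u$ is eligible, $Q_u$ has at least $L^{1-6\eps}$ vertices.

These paths are pairwise disjoint. Indeed, two such agents $u,u'$ both cut $i^*$. In $G$ one of them, say $u$, reaches $i^*$ by a path missing the other. Then $Q_{u'}$ misses $u$, or else $u'$ would reach $i^*$ in $G_{u'}$. So $Q_{u'}$ exists in $G_u$. If it met $Q_u$, then $u$ would reach $i_{u'}$ in $G_u$, contrary to Lemma~\ref{lem:leaders}(c). In particular, all the paths exist in $G_w$.

Let $q=t^{3/2}$, and let $u\in Y$ not be $(h_1,q)$-fragile in $G_w$. In that graph $\bar\mu_u(h_1,q)\ge h_2/2-\varphi=h_2/4$. An independent copy of $T_q$ meets the first $\lceil L^{1-6\eps}\rceil$ vertices of $Q_u$ with probability at most $Lq=\sqrt t$. So each of these vertices has $\bar\mu(h_1,q)\ge h_2/4-2\sqrt t\ge4h_1$ and is $(h_1,q)$-robust. As $G_w$ is sparse, there are at most $q^{-1-\eps}/L^{1-6\eps}\le L^{0.6}$ such agents $u$. With the side condition, $|Y|\le L^{1-11\eps}+L^{0.6}$. Hence there are $O(L^{1-10\eps})$ leaders, and $|K|=O(L^{1-10\eps}L^{9\eps}\log L)$.

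\smallskip\noindent\textbf{Rule C.} By Lemma~\ref{lem:targets}, each leader accounts for at most $b=O(L^{0.98})$ agents. Apply Lemma~\ref{lem:leaders} to $K'=K$, if it is nonempty. Since $h_1/2=h_0$, the side condition gives $|Y|\le L^{0.9}$. So $|K|=O(L^{0.99})$. \qed
\end{proof}

\subsection{Someone Is Nominated}\label{sec:exist}

\begin{lemma}\label{lem:dense}
If a normalized graph is not sparse, then a direct rule nominates someone with probability at least a positive absolute constant.
\end{lemma}
\begin{proof}
Take $h$ and $q$ witnessing that the graph is not sparse, so that either $R_h(q)>q^{-1-\eps}$, or $q=t_0^2$ and $R_h(q)\ge1$. Choose $s\ge1$ with $q/2\le2^{-s}\le q$, and let $\pi=2^{-s}(s+1)^{-2}$. Then $\pi R_h(2^{-s})\ge c_1$ for a constant $c_1\in(0,1/2]$ depending only on $\eps$ and $t_0$. Choose $k$ agents that are $(h,2^{-s})$-robust, with $c_1\le k\pi\le1$. Let $X$ count those $j$ among them for which $(s,j)$ is marked and certified.

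For each such $j$ we have $S_{s,j}(G)\subseteq T_{2^{-s}}\cap A_h(G)$. So $\mu_j(G\setminus S_{s,j}(G))$ has expectation at least $4h$. It is at most $2$, and hence is at least $2h$ with probability at least $h$. It is also independent of $t_j$ and of the marks. Therefore $\E X\ge hk\pi$. Since $X$ is bounded by a binomial variable with parameters $k$ and $\pi$, we have $\E X^2\le2k\pi$. Thus $\Pr[X>0]\ge(\E X)^2/\E X^2\ge h^2c_1/2$. \qed
\end{proof}

\begin{lemma}\label{lem:propose}
Fix a sparse normalized graph, values $\eta_x$ for which it has a leader, and a relay rule. Let $F$ be an event determined by the arrivals up to and including time $\tau$ and the other parts of the seed. Suppose that on $F$ we have $\tau\le t_0/2$ and at most $\tau^{-(\lambda-\eps)}$ routes are active at time $\tau$. Then, with probability at least $\Pr[F]/3-o(1)$, the event $F$ occurs and someone is proposed.
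\end{lemma}
\begin{proof}
Call a hit at time $t$ \emph{near} if its position is at most $1/t$. Suppose the hit that fires the trigger is not near. All later members of its chain are reached by an $h$-high checkpoint, so they are $h$-high. A hit at position $p$ leaves the $p-1$ members of smaller position on the chain, and other arrivals remove no member. So, until a near hit occurs, the chain at time $t$ has at least $\lfloor1/t\rfloor$ members. The conditional probability of no near hit in $(\tau,2\tau]$ is at most
\[
\exp\Big(-\int_\tau^{2\tau}\lfloor1/t\rfloor\,dt\Big)\le e^{\tau}/2\le2/3 .
\]
Hence, with probability at least $\Pr[F]/3$, the event $F$ occurs and an $h$-high agent makes a near hit on the trigger during $[\tau,2\tau]$.

This agent is proposed unless she is not eligible. At time $t$, watch the trigger if it has already fired, and watch all active routes if there are at most $L^{\lambda-\eps}$ of them. By Lemma~\ref{lem:seams} and~\eqref{eq:rate}, the expected number of near hits by non-eligible agents on watched routes is $O\big(\int_0^{t_0}L^{1-\eps}\log L\,dt\big)=o(1)$. \qed
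\end{proof}
When the leader is the only target, the bound on the number of active routes holds automatically, because $\lambda/2\le\lambda-2\eps$.

\begin{proof}[of Theorem~\ref{thm:exist}]
By Lemma~\ref{lem:dense}, we may assume that $G$ is sparse.

\smallskip\noindent\textbf{The leader.} Let $\kappa=2^{-4/\eps^2}$. For every $y$ we have $\Pr[2\eta_j\le y]\ge\kappa\Pr[\eta_j\le y]$. So each $j$ is the leader with at least $\kappa$ times the probability that she maximizes $\mu_j-\eta_j$. Thus a leader exists with probability at least $\kappa$.

Put $q_j=(\eta_j/2)^{2/\eps^2}=\kappa\sqrt{\xi_j}$. By sparseness, the expected number of agents $j$ that are $(h_3,q_j)$-robust is at most $\int_0^{t_0^2}q^{-1-\eps}\,2q\kappa^{-2}\,dq=o(1)$. A leader who is not $(h_2,q)$-fragile is $(h_3,q)$-robust, since $1/2-\varphi\ge4h_3$. So, with probability at least $\kappa/2$, there is a leader $i$ who is both $(h_2,q_i)$-fragile and $(h_2,t_0^2)$-fragile. Fix values $\eta_x$ for which this holds.

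Let $m_0$ be the largest positive integer such that at least $m_0$ of the $h_0$-high agents $u\ne i$ have $D(u)$ of mass at least $m_0^{-\eps}$, or $m_0=0$ if there is none. Put $m=\max\{m_0,1/q_i,t_0^{-2}\}$. Every $t\le m^{-1/2}$ satisfies $t\le t_0$ and $\eta_i\ge2t^{\eps^2}$. All times used below are this small, so a proposed agent is nominated whenever the side condition holds. The maximality of $m_0$, applied to the integer $\lfloor\max\{m,L^\eps\}\rfloor+1$, gives
\begin{equation}\label{eq:row}
\big|\{u:u\text{ is $h_0$-high and $t$-significant}\}\big|\le\max\{m,L^\eps\}.
\end{equation}
Let $v_1$ be the first source. She is uniform in $P_i$ and is a source at all times. Since $\mu_i<2$, Lemma~\ref{lem:route}(a) shows that, if $z\in P_i$ is $(h,q)$-fragile, then for threshold $h$,
\begin{equation}\label{eq:fire}
\Pr[(v_1,z)\text{ is a route and fires before }q]\ge\varphi/2 .
\end{equation}

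\smallskip\noindent\textbf{Case 1: the side condition of Rule B holds for all $t\le m^{-0.999}$.} Let $\tau_A,\tau_B$ be the trigger times of Rules A and B, and let $q_1=m^{-(1-10\eps)}$. If $\Pr[\tau_B\le q_1]\ge\varphi/2$, then by Lemma~\ref{lem:propose} Rule B nominates someone with probability at least $\varphi/6-o(1)$, because $2q_1\le m^{-0.999}$.

So assume $\Pr[\tau_B\le q_1]<\varphi/2$. By~\eqref{eq:fire}, the leader is not $(h_2,q_1)$-fragile. Hence she is not $(h_2,1/m)$-fragile, which forces $m=m_0$. Consider $m$ agents as in the definition of $m_0$. Their sets $D(u)$ have total mass at least $m^{1-\eps}$, so some agent of $P_i$ lies in at least $m^{1-\eps}/2$ of these sets. By Observation~\ref{ob:order}, the sets containing her are nested. Let $D$ be the smallest; it has mass at least $m^{-\eps}$.

Let $q_2=m^{-(1-2\eps)}$. At time $q_2$, Rule A has at least $m^{1.5\eps}$ independent sources. With probability $1-o(1)$, one of them lies in $D$, and one of the $m^{1-\eps}/2$ agents above arrives before $q_2$. Then $\tau_A\le q_2$ by Lemma~\ref{lem:route}(a). By Lemma~\ref{lem:propose}, with probability at least $1/4$ Rule A proposes an agent $w$ at a time $t\le2q_2$. We have $t^{1-8\eps}\le q_1$, so the leader is not $(h_2,t^{1-8\eps})$-fragile. Thus $w$ is nominated unless she is $h_2$-high.

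If she is $h_2$-high, then her route fires for threshold $h_2$ by time $2\tau_A\le q_1$. It is then active for Rule B, since $(2\tau_A)^{-3\eps}\ge\tau_A^{-2\eps}$. So $\tau_B\le q_1$. Therefore Rule A nominates someone with probability at least $1/4-\varphi/2$.

\smallskip\noindent\textbf{Case 2: the side condition of Rule B fails at $t=1/M$, where $M\ge m^{0.999}$.} There is then a set $J$ of at least $M^{0.99}$ agents that are $(1/M)$-significant and $(h_1,M^{-1.5})$-fragile. They lie in $P_i$, and they are $h_1$-high because $\varphi\ge h_1$. We use Rule C. Since $m\le M^{1.01}$, the first part of its side condition holds for all $t\le M^{-1.14}$, by~\eqref{eq:row}.

Let $\gamma=10^{-4}\varphi/12$, and let $\tau_\infty$ be the trigger time of Rule C when $\alpha=\infty$. In that event the leader is the only target, so the second part of the side condition is void. If $\Pr[\tau_\infty\le2M^{-1.15}]\ge\gamma/8$, we are done by Lemma~\ref{lem:propose}. So assume that this probability is less than $\gamma/8$.

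\smallskip\emph{Many separators are unlikely.} Put $\rho(t)=1$ for $t\le2M^{-100}$, and $\rho(t)=2M^{-0.98}$ otherwise. Let $B$ be the following event: for some $t\le2M^{-1.5}$, some $h_1$-high $t$-significant agent $z$ has more than $L^{0.9}$ disjoint separators that each contain an agent with label at most $\rho(t)$. This event depends only on the set $W=\{x:r_x\le2M^{-0.98}\}$. We claim that $\Pr[B]\le\gamma/4$.

The time $\tau_\infty$ does not depend on the labels. For this claim only, we may therefore generate the arrival times as $t_x=1-(1-\min\{r_x,r_x'\})^2$, where the $r_x'$ are new independent uniform variables. These times are independent and uniform, and $t_x<2\min\{r_x,r'_x\}$. Condition on a set $W$ for which $B$ holds, fix witnesses $t$ and $z$ and their separators, and put $q=\min\{M^{-1.15},t^{1/4}\}$.

Each separator lies in $T_{2q}$ with probability at least $q^2/\rho(t)$, independently of the others. To see this when $\rho(t)<1$, use $r_x$ for a member in $W$ and $r_x'$ for the other member. When $\rho(t)=1$, use $r'_x$ for both. The quantity $L^{0.9}q^2/\rho(t)$ is at least $L^{0.4}$ if $q=t^{1/4}$, and at least $M^{0.03}/4$ otherwise. So with probability $1-o(1)$ some separator lies in $T_{2q}$. Its members are $h_1$-high, as $z$ reaches them.

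At time $2q$ there are at least $L^{1/160}/2$ independent sources, so with probability $1-o(1)$ one of them lies in $D(z)$. Every path from this source to $i$ meets the separator. By Lemma~\ref{lem:route}(a), $\tau_\infty\le2q$. Hence $\Pr[B]/2\le\Pr[\tau_\infty\le2M^{-1.15}]<\gamma/8$, which proves the claim.

\smallskip\emph{The trigger fires early.} We return to the independent seed. Let $z$ be the member of $J$ with the smallest label. With probability at least $1/2$ we have $r_z\le M^{-0.99}$. Given the labels, by~\eqref{eq:fire}, with probability at least $\varphi/2$ the route $(v_1,z)$ fires at a time $\sigma=M^{-\beta}$ with $\beta\ge1.5$. Given also $\sigma$, with probability at least $10^{-4}/3$ we have
\[
\alpha=0\ \text{ if }\beta\ge100,\qquad\text{and}\qquad 0.98\le\alpha\beta\le0.99\ \text{ if }\beta<100 .
\]
In both cases $z$ is a target at time $\sigma$, so $\tau\le\sigma$. Thus the event
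\[
F_0=\big\{\tau\le M^{-1.5},\ \text{and}\ \tau\le M^{-100}\text{ or }\tau^\alpha\le M^{-0.98}\big\}
\]
has probability at least $\gamma$.

\smallskip\emph{Few routes are active.} Consider the targets other than $i$ at time $\tau$ on $F_0$. If $\tau\le M^{-100}$, there are at most $\tau^{-0.022}$ of them by~\eqref{eq:row}. Otherwise they are $h_0$-high, are $M^{-100}$-significant, and have labels at most $M^{-0.98}$. By~\eqref{eq:row}, the expected number of such agents is at most $M^{0.03}$. With probability $1-o(1)$ it is at most $M^{0.033}\le\tau^{-0.022}$. So, outside an event of probability $o(1)$, at most $\lceil\tau^{-0.025}\rceil(1+\tau^{-0.022})\le\tau^{-(\lambda-\eps)}$ routes are active at time $\tau$.

Let $F$ be the event that $F_0$ occurs, $B$ does not, and this bound on the active routes holds. Then $\Pr[F]\ge\gamma/2$. On $F$, an agent proposed at time $t\le2\tau$ has $t\le2M^{-1.5}$ and $t^\alpha\le\rho(t)$, so both parts of the side condition hold. By Lemma~\ref{lem:propose}, Rule C nominates someone with probability at least $\gamma/6-o(1)$.

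\smallskip
The constants $\kappa$, $\varphi$ and $\gamma$ do not depend on $t_0$. Fixing $t_0$ small enough makes the bound in every case a positive absolute constant. \qed
\end{proof}

\section{Related Discussions}

\subsection{Always Selecting an Agent}
The Relay Mechanism usually selects nobody. The unused probability can be given to a default agent whose report is ignored.

\begin{corollary}
In the family of all directed graphs, with agents who can only hide out-edges, there is an IC mechanism with a constant approximation ratio that always selects an agent.
\end{corollary}
\begin{proof}
Let $H=G\setminus\{1\}$. Give each agent $w\ne1$ her probability $x_w(H)$ under the Relay Mechanism, and give the rest to agent $1$. Agent $1$'s report has no effect, and any other agent's deviation from $G$ induces a deviation from $H$. So the mechanism is IC. Every agent $w$ receives at least $x_w(H)$. Moreover $p_w(G)\ge p_w(H)$, and $p^*(H)\ge p^*(G)/2$ by Observation~\ref{ob:basic}(b). So the ratio falls by at most a factor of two. \qed
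\end{proof}

\subsection{Open Questions}
\subsubsection{The constant.} We made no attempt to optimize the ratio, and the value given by the proof is far too small to be useful. We do not know whether a ratio comparable to the $1/(1+\ln2)$ known for DAGs is possible with cycles.

\subsubsection{Computation.} The definition of a candidate ranges over all subsets of an agent's out-edges, and the mechanism uses exact probabilities over the seed. We do not know whether a constant ratio can be achieved in polynomial time, or by a deterministic mechanism.

\subsubsection{Other measures of influence.} The proof uses the fact that progeny never decreases along a path. This fails for expected influence in the independent cascade and linear threshold models~\cite{KKT03}, so our theorem does not cover them.

\section{Conclusion}
We studied the selection of an influential agent when agents may hide whom they follow. Earlier constant approximation ratios required an acyclic network. The Relay Mechanism shows that a constant ratio is compatible with incentives in every directed network. It selects either an agent whose progeny survives the loss of a random sample of her rivals, or a member of a long chain who qualifies by passing her followers on. Finding a simple and efficient mechanism with a good constant is the natural next step.

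\begin{thebibliography}{99}
\bibitem{AFPT11} Alon, N., Fischer, F., Procaccia, A.D., Tennenholtz, M.: Sum of us: Strategyproof selection from the selectors. In: TARK (2011)
\bibitem{BDT18} Babichenko, Y., Dean, O., Tennenholtz, M.: Incentive-compatible diffusion. In: WWW (2018). arXiv:1805.08013
\bibitem{BDT20} Babichenko, Y., Dean, O., Tennenholtz, M.: Incentive-compatible selection mechanisms for forests. In: EC (2020). arXiv:2006.00600
\bibitem{EFGMM23} Eden, A., Feldman, M., Goldner, K., Mauras, S., Mohan, D.: Constant approximation for private interdependent valuations. In: FOCS (2023)
\bibitem{EGZ22} Eden, A., Goldner, K., Zheng, S.: Private interdependent valuations. In: SODA (2022)
\bibitem{FK15} Fischer, F., Klimm, M.: Optimal impartial selection. SIAM Journal on Computing 44(5) (2015)
\bibitem{HM13} Holzman, R., Moulin, H.: Impartial nominations for a prize. Econometrica 81(1) (2013)
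\bibitem{KKT03} Kempe, D., Kleinberg, J., Tardos, \'E.: Maximizing the spread of influence through a social network. In: KDD (2003)
\bibitem{LT79} Lengauer, T., Tarjan, R.E.: A fast algorithm for finding dominators in a flowgraph. ACM Transactions on Programming Languages and Systems 1(1) (1979)
\bibitem{MN11} Mohite, M., Narahari, Y.: Incentive compatible influence maximization in social networks and application to viral marketing. arXiv:1102.0918 (2011)
\bibitem{ZZZ21} Zhang, X., Zhang, Y., Zhao, D.: Incentive compatible mechanism for influential agent selection. In: SAGT (2021). arXiv:2107.10612
\bibitem{ZZZ23} Zhao, Y., Zhang, Y., Zhao, D.: Incentive-compatible selection for one or two influentials. In: IJCAI, pp. 2931--2938 (2023). arXiv:2306.07707
\end{thebibliography}

\end{document}
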